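# On the Complexity of Non-Projective Dependency Parsing under Power-Law Length Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-projective dependency models that go beyond edge factorization are intractable in the worst case. We determine when they admit approximate inference if dependency length is governed by a power law. Our models allow the root any number of dependents and weight the subtrees below the root independently. The odds of an edge of length $\ell$, against attachment to the root, are at most a constant $K$ times the normalized probability $p(\ell)\propto\ell^{-\alpha}$. The weights are otherwise arbitrary. For this class there are two sharp thresholds. If $\alpha\le1$ or $\alpha\ge2$, then for every $K$ the partition function can be approximated, and trees can be sampled, to any inverse polynomial accuracy in randomized polynomial time. If $1<\alpha<2$ and $K$ is large enough, approximating the partition function within $2^{n^{1-\eta}}$ is NP-hard for every $\eta>0$, even for first-order vertical Markovization with two labels.

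## 1 Introduction

A dependency graph analyzes a sentence by linking each word to its head. Languages with flexible word order need *non-projective* graphs, whose edges may cross. A data-driven parser assigns a weight to every such graph. Training it by likelihood, or decoding with minimum risk, requires sums of these weights.

McDonald and Satta (2007) showed that the sums take cubic time when the weight factors over edges. They also proved hardness for arity constraints and for vertical Markovization, complementing the result of McDonald and Pereira (2006) for horizontal Markovization. They concluded that exact parsing is unlikely to be tractable for any richer model.

These reductions can force an edge between any two words, however distant. In natural language, long dependencies are rare (Futrell et al., 2015), and their lengths have been fitted by truncated power laws (Liu, 2007). The goal of this work is to find out when such a law makes rich models tractable, without restricting crossing edges.

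We study models in which the odds of an edge, against attachment to the root, are bounded by a constant times a normalized power law with exponent $\alpha$. We classify every $\alpha\ge0$, and the answer is not monotone.

- For $\alpha\ge2$, few edges pass over any point of the sentence. A left-to-right particle filter approximates the partition function in polynomial time.
- For $1<\alpha<2$, long edges can make whole regions of the sentence agree on a label. Such regions can encode a graph, and approximation is NP-hard when the constant is large.
- For $\alpha\le1$, every word has many possible heads, none of them likely. Two competing subtrees then usually conflict in just one word, and approximation is polynomial again.

Like McDonald and Satta, we allow the root any number of dependents. Our algorithms depend on this. Under our bound a constant fraction of the words attach to the root in expectation, and we make no claim about single-rooted trees.

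### 1.1 Related Work

Edge-factored sums were obtained independently by Koo et al. (2007) and Smith and Smith (2007). Work on richer models falls into two groups. The first restricts the trees, by limiting crossings (Gómez-Rodríguez et al., 2011; Pitler, 2014) or edge lengths (Eisner and Smith, 2005). The vine parsers of Eisner and Smith hang fragments from the root, as we do. The second group uses belief propagation (Smith and Eisner, 2008) or sampling (Nakagawa, 2007; Zhang et al., 2014), with no polynomial bound on the time needed for a given accuracy.

The interval $1<\alpha<2$ is where Dyson (1969) proved long-range order for one-dimensional magnets. We borrow his hierarchical couplings, a multiscale argument in the style of Newman and Schulman (1986), and the use of phases to encode cuts (Sly, 2010). For long-range quantum systems, Sánchez-Segovia et al. (2025) give subexponential algorithms at high temperature, and point to earlier one-dimensional algorithms for $\alpha>2$. Our algorithms allow interactions of any constant strength.

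The variance calculation in Section 3.1 is of a standard kind (Cérou et al., 2011). Section 3.2 starts from the Bochner inequality of Boudou et al. (2006). Kondratiev et al. (2013) combined that method with positive definite interactions, and Chen et al. (2025) proved rapid mixing for independent sets from a bound on the least eigenvalue. Those conditions must hold in every state, whereas ours holds only in typical states. We close this gap with an induction that uses the variance recursion found in Carlen et al. (2003) and Anari et al. (2020).

## 2 Preliminaries

The words are $1,\dots,n$, the root is $0$, and $L$ is a fixed set of labels. A dependency graph is a directed spanning tree out of $0$, with edges $(i,j)^k$ from head $i$ to dependent $j$ with label $k$. A *fragment* is a dependent of the root together with its labeled root edge and its subtree. We write $|\gamma|$ for the number of words of a fragment $\gamma$, and identify $\gamma$ with its words in set expressions.

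A *model* assigns to every fragment a weight $w(\gamma)\ge0$ computable in polynomial time. The weight of a tree is the product over its fragments, and the partition function $Z$ is the total weight of all trees. Arithmetic operations and random draws have unit cost.

Let $p$ be a probability distribution on $\{1,\dots,n\}$, let $K\ge1$, and put
$$a(i,j)=K\,p(|i-j|).$$
To *cut* an edge $(i,j)^k$ with $i\ne0$ is to replace it by $(0,j)^k$. The model is **$K$-bounded** if
$$w(\gamma)\le a(i,j)\,w(\gamma')\,w(\gamma'')\tag{1}$$
whenever cutting $(i,j)^k$ splits $\gamma$ into $\gamma'$ and $\gamma''$. Unless stated otherwise, $\alpha\ge0$ is a fixed rational number and
$$p(\ell)=\ell^{-\alpha}\Big/\sum_{t=1}^n t^{-\alpha}.$$
Because of the normalization, the classes for $\alpha\le1$ do not contain those for $\alpha>1$.

For example, give root edges weight 1 and other edges weight $p(|i-j|)$. Multiply by factors, bounded above and below by positive constants, for edges, word arities and horizontal neighbourhoods of fixed order below a word. A cut changes a bounded number of factors, so (1) holds for some $K$. We may also forbid edges between words and impose upper bounds on word arities. If arities are bounded by a constant, we may add such factors for vertical neighbourhoods of any fixed order. Condition (1) itself requires no locality inside a fragment.

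**Theorem 1.**

*(a) Let $\alpha\le1$ or $\alpha\ge2$, and fix $K$ and $c$. For $K$-bounded models, randomized polynomial time suffices to estimate $Z$ within relative error $n^{-c}$ with probability $3/4$, and to sample from $w(T)/Z$ within total variation distance $n^{-c}$.*

*(b) Let $1<\alpha<2$. There is a $K$ such that, for every $\eta>0$, approximating $Z$ within a factor $2^{n^{1-\eta}}$ is NP-hard for $K$-bounded models. This holds for first-order vertical Markov models with two labels, in which root edges have weight 1 and all other edge weights lie between $p(|i-j|)/K$ and $Kp(|i-j|)$.*

*(c) Let $1<\alpha<2$. The tasks in (a) take time $\exp(O(n^{2-\alpha}))$. Under the randomized exponential time hypothesis, the models in (b) admit no factor 2 approximation in time $\exp(n^{1-\alpha/2-\eta})$, for any $\eta>0$.*

Some conventions are used throughout Section 3. Let $z_j$ be the total weight, over labels, of the one-word fragment $j$. If some $z_j=0$, then $Z=0$ by (1). Otherwise divide each $w(\gamma)$ by $\prod_{j\in\gamma}z_j$. This preserves (1), so we assume $z_j=1$.

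A *forest* on a set $V$ of words is a partition of $V$ into fragments. Let $Z(V)$ be the total weight of these forests and $\mu_V$ the resulting distribution. Let $\gamma(v)$ be the fragment containing $v$, and call $v$ *isolated* if $|\gamma(v)|=1$.

Put $A=2K$, so that $\sum_j a(i,j)\le A$. Cutting all edges between $v$ and other words gives
$$Z(V\setminus v)\le Z(V)\le Z(V\setminus v)\prod_j\bigl(1+2a(v,j)\bigr)\le e^{2A}Z(V\setminus v).\tag{2}$$

## 3 Tractable Models

### 3.1 Short Dependencies

The first algorithm depends only on the mean of $p$.

**Theorem 2.** *Let $p$ be any length distribution, with mean $\bar\ell$, and let $0<\varepsilon<1$. Put $N=\lceil 8n\,e^{2K(1+\bar\ell)}/\varepsilon^2\rceil$. For a $K$-bounded model, $O(n^2N)$ operations and $nN$ evaluations of forest weights suffice to estimate $Z$ within relative error $\varepsilon$ with probability $3/4$, and to sample within distance $\varepsilon$.*

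*Proof.* Restrict a tree to the first $m$ words by cutting all edges between $\{1,\dots,m\}$ and $\{m+1,\dots,n\}$ and discarding the later words. For a forest $F$ on the first $m$ words with $w(F)>0$, let $Y_m(F)$ be the total weight of the trees that restrict to $F$, divided by $w(F)$.

Write $Z_{>m}=Z(\{m+1,\dots,n\})$. At most $\ell$ pairs at distance $\ell$ straddle the boundary, so (1) gives
$$Z_{>m}\le Y_m(F)\le Z_{>m}\prod_{i\le m<j}\bigl(1+2a(i,j)\bigr)\le e^{2K\bar\ell}Z_{>m}.\tag{3}$$

We extend a forest $F$ on $m-1$ words at random. Draw the label of $m$ according to its one-word weights. For each $i<m$ independently, add $i\to m$, add $m\to i$, or add neither, with probabilities proportional to $a(i,m)$, $a(i,m)$ and $1$. If the result is a forest $F'$, generated with probability $q$, give it the score
$$G=\frac{w(F')}{q\,w(F)}.$$
Otherwise put $G=0$. By (1), $G\le\prod_{i<m}(1+2a(i,m))\le e^{2K}$. Also $\mathbb E[G\,Y_m(F')]=Y_{m-1}(F)$, where terms with $G=0$ count as zero.

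Start with $N$ empty forests of score 1, and $\hat Z_0=1$. At step $m$, generate $N$ new forests independently. Each is obtained by choosing a current forest with probability proportional to its score and extending it. Let $\hat Z_m$ be $\hat Z_{m-1}$ times the average new score. If that average is zero, stop with estimate zero and an arbitrary tree.

Let $X_m$ be $\hat Z_{m-1}$ times the average of $G\,Y_m$ over the new forests, and let $X_0=Z$. Given the past, the $N$ terms of this average are independent, with mean $X_{m-1}/\hat Z_{m-1}$. By (2) and (3), this mean is at least $Z_{>m}$, and each term is at most $e^{2K(1+\bar\ell)}Z_{>m}$. Thus $X_m$ is a martingale, and
$$\mathbb E X_m^2\le\bigl(1+\varepsilon^2/(8n)\bigr)\,\mathbb E X_{m-1}^2 .$$
Since $X_n=\hat Z_n$, the ratio $\hat Z_n/Z$ has mean 1 and variance at most $\varepsilon^2/4$. Chebyshev's inequality gives the estimate.

To sample, return a final forest $T$ with probability proportional to its score. For any set $\mathcal T$ of trees, the same martingale with $Y_m$ restricted to $\mathcal T$ gives $\mathbb E[\hat Z_n\mathbf 1_{T\in\mathcal T}]=w(\mathcal T)$. Hence $\Pr[T\in\mathcal T]$ differs from $w(\mathcal T)/Z$ by at most $\mathbb E|1-\hat Z_n/Z|\le\varepsilon/2$. ∎

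The mean $\bar\ell$ is $O(1)$ for $\alpha>2$, $O(\log n)$ for $\alpha=2$, and $O(n^{2-\alpha})$ for $1<\alpha<2$. This proves Theorem 1(a) for $\alpha\ge2$ and the upper bound in Theorem 1(c).

### 3.2 Diffuse Dependencies

Now let $\alpha\le1$. The mean length is nearly linear, so we need a different algorithm. It repeatedly dissolves fragments into isolated words and builds new fragments from isolated words.

Constants may depend on $\alpha,K,L,c$. We assume that $n$ is large, since shorter sentences can be handled by enumeration. In this section fragments are unlabeled, and $w(\gamma)$ is summed over labelings. This preserves (1).

There is a $\delta=\delta(n)\to0$ such that
$$\sum_{y\in W}a(x,y)\le\delta\quad\text{for every }x\text{ and every }W\text{ with }|W|\le\ln^5n.\tag{4}$$
For $\alpha=1$ one can take $\delta=O(\log\log n/\log n)$.

#### 3.2.1 Fragment Sizes

**Lemma 1.** *There are constants $\theta,C_0>0$ such that $\mathbb E_{\mu_V}e^{2\theta|\gamma(v)|}\le C_0$ for all $V$ and all $v\in V$.*

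*Proof.* Condition on the heads of any set of words, and let $x$ be another word. Let $q(y)$ be the conditional probability that $y$ is its head. Cutting the edge shows that $q(y)\le a(x,y)q(0)$. With $\kappa=1/(4+4A)$, it follows that
$$q(y)\le a(x,y),\qquad\sum_{y\ne0}q(y)\le1-4\kappa .$$

Put $D=2K/\kappa^2$. We construct a positive function $h$ on $\{0,\dots,n\}$, with $h(0)=1$ and bounded sum, such that for $r\ge1$:

- $h(r)$ is non-increasing and $rh(r)$ is non-decreasing;
- $D\,p(r)H(r)\le h(r)$, where $H(r)$ is the sum of $h(|z|)$ over the integers $|z|\le n$ with $h(|z|)>h(r)$.

For $\alpha<1$, choose a constant $\sigma>0$ with $4D\sum_{r<\sigma n}p(r)\le1$, and set $h(r)=2D\,p(\min(r,\lceil\sigma n\rceil))$. Then $H(r)\le2$ and $\sum_{r\ge1}h(r)\le2D(1+1/\sigma)$.

For $\alpha=1$, set $h(r)=D\,p(r)\prod_{t=1}^{r-1}(1+2Dp(t))$. This is non-increasing once $2Dp(1)\le1$. The product equals $1+2\sum_{t=1}^{r-1}h(t)$, so it is at least $H(r)$, and it is at most $e^{2D}$. Both choices therefore have the required properties.

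Fix a word $u\ne x$, and put $r=|x-u|$. If $h(|y-u|)>(1+\kappa)h(r)$, then $|y-u|<r/(1+\kappa)$. For such $y$ we have $|x-y|\ge\kappa r/2$, and so $a(x,y)\le2Kp(r)/\kappa$. Separating these $y$ from the others gives
$$\sum_{y\ne0}q(y)h(|y-u|)\le(1-4\kappa)(1+\kappa)h(r)+\frac{2K}{\kappa}p(r)H(r)\le\rho\,h(r),\tag{5}$$
where $\rho=1-2\kappa$.

Suppose that the heads of a set $R$ of words have been revealed. Put $h_R(x)=\sum_{u\in R}h(|x-u|)$, which is at least 1 on $R$. From a word $x$, reveal successive heads until reaching $R$ or the root. By (5), the probability of first reaching $R$ at step $t\ge0$ is at most $\rho^th_R(x)$. Summed over $x$, this is at most $C\rho^t|R|$ for a constant $C$.

To bound the $m$th moment of $|\gamma(v)|$, first reveal the path from $v$ to the root. It contains $t_0$ words with probability at most $C\rho^{t_0}$, after enlarging $C$ if necessary. Then reveal the paths from words $x_1,\dots,x_m$ in turn. All of these words belong to $\gamma(v)$ exactly when each path reaches the words already revealed. Writing $t=t_0+\dots+t_m$, we get
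$$\mathbb E|\gamma(v)|^m\le\sum_{t_0,\dots,t_m\ge0}C^{m+1}t^m\rho^t\le m!\,C_1^{m+1}$$
for a constant $C_1$. The last step uses $t^m\rho^{t/2}\le m!\,(2/\ln(1/\rho))^m$. Take $\theta=1/(4C_1)$ and $C_0=2C_1$. ∎

Call a fragment *admissible* if it has between 2 and $s$ words and weight at least $n^{-4s}$. There are at most $n^{2s}$ fragments with at most $s$ words, and each occurs with probability at most its weight. By Lemma 1 we can choose $s=\Theta(\log n)$ so that, under every $\mu_V$, all fragments are admissible or isolated words with probability at least $1-n^{-c-1}$.

Let $\nu_V$ be $\mu_V$ conditioned on this event. From (2), for $v\in V$ and admissible $\gamma\subseteq V$,
$$\nu_V(v\text{ is isolated})\ge\tfrac12e^{-2A},\qquad\nu_V(\gamma\text{ occurs})\ge\pi:=\tfrac12n^{-4s}e^{-2As}.\tag{6}$$

#### 3.2.2 A Markov Chain on Forests

Given a forest $F$, put $c_\gamma=w(\gamma)$ if $\gamma$ is admissible and all its words are isolated in $F$. Otherwise put $c_\gamma=0$. Consider the continuous-time chain that builds $\gamma$ at rate $c_\gamma$ and dissolves each admissible fragment of $F$ at rate 1. It is reversible with respect to $\nu_V$.

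The chain can be simulated efficiently. To propose a fragment, choose its top word uniformly. Let each word $x$ reached take each other word $y$ as a dependent, independently with probability $a(x,y)/(1+a(x,y))$. Abort if a word is repeated or the size exceeds $s$. An admissible $\gamma$ is proposed with probability
$$q(\gamma)=\frac1n\prod_{x\to y\text{ in }\gamma}a(x,y)\prod_{x\in\gamma}\prod_{y\ne x}\frac1{1+a(x,y)}\ \ge\ \frac{w(\gamma)}{ne^{As}}.$$
Put $\Lambda=1+ne^{As}$, which is polynomial in $n$. Make proposals at rate $\Lambda$, and accept with probability $c_\gamma/(\Lambda q(\gamma))$. The inequality above also shows that $1+\sum_\gamma c_\gamma\le\Lambda$.

In some states large fragments are built very quickly. We show next that these states are rare. Put $X_v=\sum_{\gamma\ni v}c_\gamma e^{\theta|\gamma|}$ and $B=\exp(2AC_0+2\theta)$. Call a forest *typical* if $X_v\le2B$ for every $v$.

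**Lemma 2.** *Under every $\nu_V$, a forest is atypical with probability $\exp(-\Omega(\log^3n))$.*

*Proof.* Fix $W\subseteq V$ with $|W|\le\ln^5n$. Put $\beta(x)=B$ for $x\in W$, and $\beta(x)=C_0$ otherwise. We claim that for $V'\subseteq V\setminus W$ and $x\in V'\cup W$,
$$\sum_{\gamma:\ x\in\gamma\subseteq V'\cup W}w(\gamma)e^{\theta|\gamma|}\frac{Z(V'\setminus\gamma)}{Z(V')}\le\beta(x).\tag{7}$$
The sum is over all fragments. We prove it for fragments of size at most $t$, by induction on $t$.

If $x\in W$, let $P$ be the single word $x$. Otherwise let $P$ be the connected part of $\gamma\setminus W$ containing $x$. Cut the edges between $P$ and the rest of $\gamma$. The rest splits into smaller fragments $\gamma_1,\dots,\gamma_d$. Each $\gamma_i$ was joined to $P$ by one edge, between some $x_i\in P$ and $y_i\in\gamma_i$. If $x\notin W$, every $y_i$ lies in $W$. By (1),
$$w(\gamma)\le w(P)\prod_i a(x_i,y_i)\,w(\gamma_i).$$

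Fix $P$ and the cut edges. Write the ratio of partition functions as a telescoping product, removing $P,\gamma_1,\dots,\gamma_d$ in order. Now sum over $\gamma_d,\dots,\gamma_1$. By induction, the sum over $\gamma_i$ contributes at most $\beta(y_i)$.

Summing over the sets of cut edges then gives a factor at most $\prod_y(1+2a(x',y)\beta(y))$ for each $x'\in P$. By (4), this factor is at most $e^{2AC_0+2\delta B}$ if $x\in W$, and at most $e^{2\delta B}$ otherwise. For large $n$ we have $2\delta B\le\theta$. The left side of (7) is therefore at most $B$ in the first case. In the second it is at most $\mathbb E_{\mu_{V'}}e^{2\theta|\gamma(x)|}\le C_0$. This proves (7).

Let $m=\lceil\ln^3n\rceil$. Summing over admissible fragments containing $v$,
$$\mathbb E_{\mu_V}X_v^m=\sum_{\gamma_1,\dots,\gamma_m}\frac{Z(V\setminus\bigcup_i\gamma_i)}{Z(V)}\prod_iw(\gamma_i)e^{\theta|\gamma_i|}.$$
Replace the denominator by the smaller $Z(V\setminus v)$ and telescope again. Apply (7) to $\gamma_m,\dots,\gamma_1$, taking $W=\{v\}\cup\gamma_1\cup\dots\cup\gamma_{i-1}$ and $V'=V\setminus W$ for $\gamma_i$. The result is at most $B^m$.

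Markov's inequality and a union bound show that atypical forests have $\mu_V$-probability at most $n2^{-m}$. Passing to $\nu_V$ at most doubles this. ∎

#### 3.2.3 Convergence

Expectations are now under $\nu_V$. Let $\mathcal G$ be the generator of the chain, and let $\nabla_\gamma f$ be the change in $f$ when $\gamma$ is built. Put
$$\mathcal E(f)=-\mathbb E[f\,\mathcal Gf]=\mathbb E\sum_\gamma c_\gamma(\nabla_\gamma f)^2,\qquad f_t=e^{t\mathcal G}f .$$

**Lemma 3.** *There is a $\xi=\exp(-\Omega(\log^3n))$ such that for all $V$, $f$ and $t\ge0$,*
$$\mathcal E(f_t)\le e^{-t}\mathcal E(f)+2\xi\|f\|_\infty^2 .$$

*Proof.* Write $\mathcal G=\sum_\gamma\mathcal G_\gamma$, where $\mathcal G_\gamma$ builds and dissolves $\gamma$. Each $\mathcal G_\gamma$ is self-adjoint and negative semidefinite. We expand $\mathbb E(\mathcal Gf)^2$ over pairs of fragments.

- If $\gamma$ and $\gamma'$ are disjoint, their operators commute, so $\mathbb E[\mathcal G_\gamma f\,\mathcal G_{\gamma'}f]\ge0$.
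- If they are distinct and intersect, the product vanishes unless both can be built. It equals $c_\gamma c_{\gamma'}\nabla_\gamma f\,\nabla_{\gamma'}f$.
- By reversibility, $\mathbb E(\mathcal G_\gamma f)^2=\mathbb E[(c_\gamma+c_\gamma^2)(\nabla_\gamma f)^2]$.

Together these give the Bochner inequality
$$\mathbb E(\mathcal Gf)^2\ge\mathcal E(f)+\mathbb E\sum_{\gamma\cap\gamma'\ne\emptyset}c_\gamma c_{\gamma'}\nabla_\gamma f\,\nabla_{\gamma'}f.\tag{8}$$

The indicator of $\gamma\cap\gamma'\neq\emptyset$ equals $|\gamma\cap\gamma'|-(|\gamma\cap\gamma'|-1)^+$. The first term contributes $\sum_v(\sum_{\gamma\ni v}c_\gamma\nabla_\gamma f)^2\ge0$. For the second, use $2|xy|\le x^2|\gamma'|/|\gamma|+y^2|\gamma|/|\gamma'|$. Its contribution has absolute value at most
$$\sum_\gamma c_\gamma(\nabla_\gamma f)^2\ \max_{v\in\gamma}\sum_{\gamma'\ni v:\ |\gamma\cap\gamma'|\ge2}c_{\gamma'}|\gamma'| .$$

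Suppose that the forest is typical. Choose a constant $t_0$ such that $2Bte^{-\theta t}\le1/4$ for all $t>t_0$. Fragments $\gamma'$ with more than $t_0$ words contribute at most $1/4$ to the inner sum.

The remaining $\gamma'$ have a bounded number of shapes, each with one node placed at $v$ and another in $\gamma\setminus v$. Bound $w(\gamma')$ by the product of $a$ over its edges, and sum over the positions of the nodes, working towards $v$. The node in $\gamma\setminus v$ contributes at most $\delta$, and each other node at most $A$. The total is $O(\delta)$, which is at most $1/4$ for large $n$.

In an atypical forest, the double sum in (8) is at least $-4\Lambda^2\|f\|_\infty^2$. Lemma 2 now gives
$$\mathbb E(\mathcal Gf)^2\ge\tfrac12\mathcal E(f)-\xi\|f\|_\infty^2 .$$
The lemma follows because $\frac{d}{dt}\mathcal E(f_t)=-2\mathbb E(\mathcal Gf_t)^2$ and $\|f_t\|_\infty\le\|f\|_\infty$. ∎

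Lemma 3 does not yet imply mixing, since atypical forests might separate two regions of typical ones. We exclude this by using the lemma on every subset of the sentence.

**Lemma 4.** *There is a $Q=\exp(O(\log^2n))$ such that $\operatorname{Var}f\le Q\,\mathcal E(f)$ for all $V$ and $f$.*

*Proof.* Let $P_m$ be the least number, at least 1, such that $\operatorname{Var}f\le P_m\mathcal E(f)$ whenever $|V|\le m$. We first prove a crude bound:
$$P_m\le4\Lambda P_{m-1}.\tag{9}$$
Fix $v\in V$, and obtain $F'$ from $F\sim\nu_V$ by dissolving $\gamma(v)$. Then $\mathbb E(f(F)-f(F'))^2\le\mathcal E(f)$. The law of $F'$ is at most $\Lambda\nu_V$, and $v$ is isolated in $F'$. Conditioning $\nu_V$ on $v$ being isolated gives $\nu_{V\setminus v}$. If $\bar f$ is the mean of $f$ under that conditioning, then $\mathbb E(f(F')-\bar f)^2\le\Lambda P_{m-1}\mathcal E(f)$. Hence $P_m\le2+2\Lambda P_{m-1}$, which gives (9).

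Put $S=\lceil2e^{2A}(3s+1)\rceil$ and $Q=(4\Lambda n)^{2S}$. We prove by induction that
$$P_m\le(4\Lambda)^{2S}\prod_{2S<j\le m}(1-S/j)^{-1}\le Q .$$
For $m\le2S$ this follows from (9). Let $|V|=m>2S$. The induction hypothesis and (9) give $P_m\le P:=4\Lambda Q$.

For any function $\Phi$,
$$\operatorname{Var}\Phi=\operatorname{Var}\Phi_P+2\int_0^P\mathcal E(\Phi_t)\,dt,\qquad\operatorname{Var}\Phi_P\le e^{-2}\operatorname{Var}\Phi .$$
Lemma 3 therefore implies
$$\operatorname{Var}\Phi\le3\mathcal E(\Phi)+5P\xi\|\Phi\|_\infty^2.\tag{10}$$

Given $f$, let $g_v$ be $\mathbb E[f\mid\gamma(v)]$, shifted by a constant so that it vanishes when $v$ is isolated. Take $\Phi=\sum_vg_v$. Building $\gamma$ changes $\Phi$ by $\sum_{v\in\gamma}g_v(\gamma)$, and $\mathbb Ec_\gamma$ is the probability that $\gamma$ occurs. By the Cauchy–Schwarz inequality and (6),
$$\mathcal E(\Phi)\le s\sum_v\mathbb Eg_v^2,\qquad\|\Phi\|_\infty^2\le\frac n\pi\sum_v\mathbb Eg_v^2,\qquad\mathbb Eg_v^2\le2e^{2A}\operatorname{Var}g_v .$$
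Both $P$ and $1/\pi$ are $\exp(O(\log^2n))$, so $5P\xi n/\pi\le1$ for large $n$. Then (10) gives $\operatorname{Var}\Phi\le S\sum_v\operatorname{Var}g_v$. Since $\operatorname{Cov}(f,\Phi)=\sum_v\operatorname{Var}g_v$, it follows that
$$\sum_v\operatorname{Var}g_v\le S\operatorname{Var}f .$$

Given $\gamma(v)$, the rest of the forest has law $\nu_{V\setminus\gamma(v)}$. By the law of total variance, $\operatorname{Var}f\le\operatorname{Var}g_v+P_{m-1}\mathcal E(f)$. Averaging over $v$ gives $P_m\le P_{m-1}/(1-S/m)$, as required. ∎

#### 3.2.4 The Algorithm

Write $\nu_m$ for $\nu_{\{1,\dots,m\}}$. For $m=1,\dots,n$, add word $m$ as an isolated word and run the chain for time $t=\ln^3n$.

If a stage starts from $\nu_{m-1}$, its initial density $f$ with respect to $\nu_m$ is at most $2e^{2A}$, by (6). Its final density is $f_t$. Lemmas 3 and 4 give
$$\operatorname{Var}f_t\le Q\,(4\Lambda e^{-t}+2\xi)\|f\|_\infty^2=\exp(-\Omega(\log^3n)).$$
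Errors in total variation add over the stages. The output is thus within $n^{-c}$ of $\mu_{\{1,\dots,n\}}$. Labels are drawn by enumerating the at most $|L|^s$ labelings of each fragment.

The total weight of the forests retained by $\nu_n$ is
$$\prod_{m=1}^n\nu_m(m\text{ is isolated})^{-1},$$
and it lies between $(1-n^{-c-1})Z$ and $Z$. Each probability is bounded below by a constant, so polynomially many samples estimate the product to the required accuracy. This completes the proof of Theorem 1(a).

### 3.3 Comparison with Exact Parsing

Approximation cannot be replaced by exact computation for any $\alpha$. Take a bipartite graph on the words and direct its edges from one side to the other. Give them weight $t\le p(n)$, give root edges weight 1, and bound word arities by 1. This model is 1-bounded, and $Z$ is the generating polynomial of the matchings, evaluated at $t$. Interpolation recovers the number of perfect matchings, which is #P-hard (Valiant, 1979).

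| Exponent | Exact $Z$ | Approximate $Z$ |
|---|---|---|
| $0\le\alpha\le1$ | #P-hard | polynomial |
| $1<\alpha<2$ | #P-hard | NP-hard for large $K$ |
| $\alpha=2$ | #P-hard | $n^{O(K)}/\varepsilon^2$ |
| $\alpha>2$ | #P-hard | $O(n^3/\varepsilon^2)$ |

Table 1: Complexity for $K$-bounded models with fixed $K$, apart from the cost of evaluating weights.

## 4 Applications

Theorem 1(a) carries two applications of McDonald and Satta over to $K$-bounded models with $\alpha\le1$ or $\alpha\ge2$.

### 4.1 Min-Risk Decoding

Estimate every labeled edge probability within $n^{-c-1}/2$ by sampling. Then find the spanning tree that maximizes the sum of the estimates. Expected Hamming loss is linear in the edge probabilities, whatever the model. With high probability, the resulting tree has risk within $n^{-c}$ of the minimum.

### 4.2 Log-Linear Models

Suppose that the current parameters define a $K$-bounded model and that feature values are polynomially bounded. Theorem 1(a) gives $\log Z$ and the feature expectations within any inverse polynomial additive error. It therefore gives the conditional log-likelihood and its gradient to that accuracy.

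## 5 Between the Thresholds

Let $1<\alpha<2$. By (1), a highest weighted tree has no edge between words that is longer than a constant. Our reduction therefore works through the combined effect of many improbable edges.

We use the following consequence of Dinur (2007) and the reductions of Papadimitriou and Yannakakis (1991). There are an $\varepsilon_0>0$ and a polynomial reduction from 3SAT formulas of size $m$ to graphs $H$ with $m^{1+o(1)}$ vertices, none isolated, with this property: knowing the maximum cut of $H$ within $\varepsilon_0|E(H)|$ decides satisfiability.

### 5.1 Vertical Markovization

Fix a positive rational $\varepsilon\le\min(\varepsilon_0/7,1/100)$. Since $\alpha>1$, there is an integer $b\ge2/\varepsilon$ with $\sum_{t\ge1}b^{t(1-\alpha)}\le\varepsilon/4$. Put
$$b_k=2^kb,\qquad\ell_0=1,\qquad\ell_k=b_k\ell_{k-1},\qquad\lambda_k=1/\lceil\ell_k^\alpha\rceil .$$
A constant $M$ and a depth $d\ge1$ are chosen below.

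Let $H$ have $q$ vertices. Place $R$ copies of $H$ side by side, representing each vertex by an interval of $\ell_d$ *sites*. A *$k$-block* is an aligned interval of $\ell_k$ sites, so the vertices are the $d$-blocks. Each pair of distinct sites has a strength $\lambda_{ij}$ and a sign $\tau_{ij}$.

- If their smallest common block is a $k$-block with $k\le d$, then $\lambda_{ij}=\lambda_k$ and $\tau_{ij}=1$.
- If they belong to adjacent vertices, then $\lambda_{ij}=\lambda_*:=1/\lceil(q\ell_d)^\alpha\rceil$ and $\tau_{ij}=-1$.
- Otherwise $\lambda_{ij}=0$.

Also put $\lambda_{ii}=1$ and $\tau_{ii}=-1$. The choice of $b$ gives
$$\sum_{j\ne i}\lambda_{ij}\le\varepsilon/2,\qquad\sum_{t>k}\ell_t\lambda_t\le\varepsilon\,\ell_k\lambda_k.\tag{11}$$

Each site consists of $2M+1$ consecutive words: one *hub*, $M$ *probes* of sign $+1$, and $M$ probes of sign $-1$. The labels are $\pm1$. Let $\sigma_j$ be the label of the edge entering the hub of site $j$.

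Root edges have weight 1. An edge between words of sites $i$ and $j$ has the *background* weight $\beta/\lceil(1+|i-j|)^\alpha\rceil$. The rational constant $\beta>0$ is chosen after $M$, so that the background weights into or out of any word sum to at most $\varepsilon/2$. The edge from the hub of $j$ to a probe of sign $y$ at site $i$ has additional weight $\lambda_{ij}$ if $\sigma_j=\tau_{ij}y$.

This is a first-order vertical Markov model. Since $\lambda_{ij}\le(1+|i-j|)^{-\alpha}$, all weights between words are within constant factors of the power law. Cutting an edge preserves labels, so it changes no other weight. The model therefore has the form stated in Theorem 1(b), with $K$ depending only on $\alpha$.

For fixed $\sigma$ the model is edge-factored. Let $Z(\sigma)$ be its partition function over unlabeled trees. The labels of probes have no effect, so $Z$ equals $\sum_\sigma Z(\sigma)$ times a known power of 2.

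Call a pair of distinct sites *satisfied* if $\sigma_i\sigma_j=\tau_{ij}$, and let $x_{ij}$ indicate this event. Below, $\pm t$ stands for a quantity of absolute value at most $t$.

**Lemma 5.** *$Z(\sigma)$ depends on $\sigma$ only through the $x_{ij}$ with $\lambda_{ij}>0$. As a function of these indicators, $\ln Z(\sigma)$ increases by $M\lambda_{ij}(1\pm8\varepsilon)$ when $x_{ij}$ changes from 0 to 1. Raising the strength of a pair from 0 to $\lambda_{ij}$ increases it by $M\lambda_{ij}(1+x_{ij}\pm4\varepsilon)$.*

*Proof.* Call a probe at site $i$ *free* if its sign is $\sigma_i$, and *busy* otherwise. A busy probe receives additional weight 1 from its own hub. From another hub $j$, the additional weight $\lambda_{ij}$ goes to the free probes if $x_{ij}=1$, and to the busy probes if $x_{ij}=0$. Background weights are invariant under permuting the probes of a site. This proves the first claim, and defines the edge weights for arbitrary values of the indicators.

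The derivative of $\ln Z(\sigma)$ with respect to the weight of an edge $v\to u$ is the probability that $u$ attaches to the root and $v$ is not its descendant. Let $u$ be a probe. Each edge has probability at most its weight, so $u$ has a dependent with probability at most $\varepsilon$. Given that it has none, $u$ chooses its head in proportion to the edge weights.

By (11), the derivative is thus $1\pm2\varepsilon$ for a free probe and $\frac12\pm2\varepsilon$ for a busy one. These bounds persist as the weights are changed linearly. Integrating over the $2M$ free and $2M$ busy probes at the two sites proves both formulas. ∎

Let $Z_0$ and $Z_0(\sigma)$ be the corresponding quantities with $\lambda_*$ replaced by 0. Draw $\sigma$ with probability proportional to $Z_0(\sigma)$. We show that the hubs in a block tend to agree.

A single site $i$ is *good*, with sign $\sigma_i$. A $k$-block is good, with sign $y$, if at most one of its $(k-1)$-blocks is bad and all the good ones have sign $y$. In a good $k$-block, the fraction of sites that disagree with its sign is at most $\sum_{t=1}^k1/b_t\le1/b$.

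**Lemma 6.** *There is an $M$, depending only on $\alpha$ and $\varepsilon$, such that for every $k\le d$, a $k$-block is bad with probability at most $1/(4b_{k+1}^2)$, given any values of $\sigma$ outside it.*

*Proof.* We use induction on $k$. The case $k=0$ is immediate. By the induction hypothesis, the probability of two or more bad sub-blocks is at most
$$\binom{b_k}2\Bigl(\frac1{4b_k^2}\Bigr)^2\le\frac1{8b_{k+1}^2}.$$

Otherwise a bad block has at most one bad sub-block, and its good sub-blocks have both signs. Let $I$ be the union of the good sub-blocks of the rarer sign, breaking ties arbitrarily. Then $\ell_{k-1}\le|I|\le\ell_k/2$. Negate $\sigma$ on $I$. Only pairs with exactly one site in $I$ change status.

At least $|I|\ell_k/2$ such pairs lie inside the block, and all have strength $\lambda_k$. Before the negation, at most a fraction $1/b$ of $I$ lacked the rarer sign, and at most a fraction $2/b$ of the rest of the block lacked the other sign. So at least a fraction $1-3/b$ of these pairs become satisfied. By (11), the pairs leaving the block have total strength at most $\varepsilon|I|\ell_k\lambda_k$.

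By Lemma 5, $\ln Z_0(\sigma)$ increases by at least
$$\tfrac14M|I|\ell_k\lambda_k\ \ge\ \frac{M\ell_k^{2-\alpha}}{8b_k}.$$
The negation map is at most $2^{b_k}$-to-one. This case therefore has conditional probability at most
$$2^{b_k}\exp\bigl(-M\ell_k^{2-\alpha}/(8b_k)\bigr).$$
Since $\alpha<2$ and $\ell_k\ge2^{k(k+1)/2}$, we have $\ell_k^{2-\alpha}/b_k^2\to\infty$. A large enough $M$ makes the last bound at most $1/(8b_{k+1}^2)$ for every $k\ge1$. ∎

*Proof of Theorem 1(b) and the lower bound in (c).* Choose the least $d\ge1$ such that
$$J:=M\ell_d^2\lambda_*\ge3/\varepsilon .$$
Then $\ell_{d-1}=O(q^{\alpha/(2-\alpha)})$ and $b_d=q^{o(1)}$. The sentence has length $n\le R\,q^{2/(2-\alpha)+o(1)}$.

Let $E=R\,|E(H)|$, and let $\mathrm{OPT}$ be the maximum cut of the $R$ copies together. Let $\mathrm{cut}(\sigma)$ be the expected cut obtained by giving each vertex the label of an independent random site in its block. Then $\mathrm{cut}(\sigma)\le\mathrm{OPT}$. By Lemma 5,
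$$\ln\frac{Z(\sigma)}{Z_0(\sigma)}=J\bigl(E+\mathrm{cut}(\sigma)\pm4\varepsilon E\bigr).\tag{12}$$

By Lemma 6, all $d$-blocks are good with probability at least $2^{-Rq}$. Negating a whole $d$-block preserves $Z_0(\sigma)$. So with probability at least $4^{-Rq}$, all $d$-blocks are good and their signs form a prescribed maximum cut. In that event $\mathrm{cut}(\sigma)\ge\mathrm{OPT}-\varepsilon E$.

The ratio $Z/Z_0$ is the expectation of $Z(\sigma)/Z_0(\sigma)$. Since $Rq\le2E$ and $J\ge3/\varepsilon$, equation (12) gives
$$\frac1J\ln\frac Z{Z_0}=E+\mathrm{OPT}\pm6\varepsilon E .$$
Approximations of $Z$ and $Z_0$ within a factor $2^R$ add an error of at most $\varepsilon E$. Two such approximations thus determine the maximum cut of $H$ within $7\varepsilon|E(H)|$, and decide satisfiability.

Taking $R$ to be a large enough power of $q$ makes $R\ge n^{1-\eta}$, which proves (b). With $R=1$, an algorithm running in time $\exp(n^{1-\alpha/2-\eta})$ would decide formulas of size $m$ in time $2^{o(m)}$. By the sparsification lemma (Impagliazzo et al., 2001), this contradicts the randomized exponential time hypothesis. ∎

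Edge probabilities in $K$-bounded models are hard as well. Forbidding $i\to j$ preserves (1) and multiplies $Z$ by $1-\Pr[i\to j]$, which is at least $1/(1+K)$. Forbidding the edges between words one at a time, we can approximate $Z$ from edge probabilities with additive error $n^{-3}$. It follows that the samplers of Theorem 1(a) do not exist for these $\alpha$ and $K$ unless NP = RP.

### 5.2 Horizontal Markovization

The same hardness holds for first-order horizontal Markovization, if we allow three labels and zero weights. The analysis above remains valid with $\beta=0$. Use the labels $+1,-1,\circ$, give every labeled root edge weight $1/3$, and add one spare word to each site.

The edge from hub $j$ to a probe of sign $y$ at site $i$ has label $\tau_{ij}y$ and weight $\lambda_{ij}$. The edge from a hub to its spare word has label $\circ$ and weight 1. All other edges between words have weight 0. Finally, require consecutive dependents of a word to have equal labels. Cutting an edge preserves this requirement, so the model is $K$-bounded for a constant $K$.

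If a hub has probes as dependents, their common label determines $\sigma_j$. A hub with no such dependents contributes a factor 2 through its spare word, matching the two values of $\sigma_j$. The partition function is therefore exactly $\sum_\sigma Z(\sigma)$.

## 6 Discussion

The hardness results of McDonald and Satta leave room for accurate inference in models much richer than edge-factored ones. For $K$-bounded models under a power law, polynomial time approximation is possible for every $K$ exactly when $\alpha$ lies outside $(1,2)$, unless NP = RP. The boundary is the same for first-order Markovization as for arbitrary interactions within a fragment.

The two algorithms are of different practical character. For $\alpha>2$ the particle filter uses a cubic number of operations, as the Matrix Tree Theorem does, although its constant is exponential in $K$. For $\alpha\le1$ the result is asymptotic, and both the degree of the polynomial and the sentence length at which the analysis applies depend strongly on $K$.

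Three questions remain open. We do not know whether the same thresholds hold for single-rooted trees, or whether arity constraints alone are hard between them. The exponents $1-\alpha/2$ and $2-\alpha$ in Theorem 1(c) also differ by a factor of two.

## References

N. Anari, K. Liu, and S. Oveis Gharan. 2020. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *Proc. FOCS*.

A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. 2006. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis*, 232.

E. Carlen, M. Carvalho, and M. Loss. 2003. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Mathematica*, 191.

F. Cérou, P. Del Moral, and A. Guyader. 2011. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47.

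X. Chen, Z. Chen, Z. Chen, Y. Yin, and X. Zhang. 2025. Rapid mixing on random regular graphs beyond uniqueness. In *Proc. FOCS*.

I. Dinur. 2007. The PCP theorem by gap amplification. *Journal of the ACM*, 54.

F. J. Dyson. 1969. Existence of a phase-transition in a one-dimensional Ising ferromagnet. *Communications in Mathematical Physics*, 12.

J. Eisner and N. A. Smith. 2005. Parsing with soft and hard constraints on dependency length. In *Proc. IWPT*.

R. Futrell, K. Mahowald, and E. Gibson. 2015. Large-scale evidence of dependency length minimization in 37 languages. *PNAS*, 112.

C. Gómez-Rodríguez, J. Carroll, and D. Weir. 2011. Dependency parsing schemata and mildly non-projective dependency parsing. *Computational Linguistics*, 37.

R. Impagliazzo, R. Paturi, and F. Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63.

Y. Kondratiev, T. Kuna, and N. Ohlerich. 2013. Spectral gap for Glauber type dynamics for a special class of potentials. *Electronic Journal of Probability*, 18.

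T. Koo, A. Globerson, X. Carreras, and M. Collins. 2007. Structured prediction models via the matrix-tree theorem. In *Proc. EMNLP*.

H. Liu. 2007. Probability distribution of dependency distance. *Glottometrics*, 15.

R. McDonald and F. Pereira. 2006. Online learning of approximate dependency parsing algorithms. In *Proc. EACL*.

R. McDonald and G. Satta. 2007. On the complexity of non-projective data-driven dependency parsing. In *Proc. IWPT*.

T. Nakagawa. 2007. Multilingual dependency parsing using global features. In *Proc. EMNLP-CoNLL*.

C. M. Newman and L. S. Schulman. 1986. One dimensional $1/|j-i|^s$ percolation models: The existence of a transition for $s\le2$. *Communications in Mathematical Physics*, 104.

C. H. Papadimitriou and M. Yannakakis. 1991. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43.

E. Pitler. 2014. A crossing-sensitive third-order factorization for dependency parsing. *TACL*, 2.

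J. Sánchez-Segovia, J. T. Schneider, and Á. M. Alhambra. 2025. High-temperature partition functions and classical simulatability of long-range quantum systems. arXiv:2504.20901.

A. Sly. 2010. Computational transition at the uniqueness threshold. In *Proc. FOCS*.

D. A. Smith and J. Eisner. 2008. Dependency parsing by belief propagation. In *Proc. EMNLP*.

D. A. Smith and N. A. Smith. 2007. Probabilistic models of nonprojective dependency trees. In *Proc. EMNLP*.

L. G. Valiant. 1979. The complexity of computing the permanent. *Theoretical Computer Science*, 8.

Y. Zhang, T. Lei, R. Barzilay, T. Jaakkola, and A. Globerson. 2014. Steps to excellence: Simple inference with refined scoring of dependency trees. In *Proc. ACL*.
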